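# Critical exponents for non-stationary value-iteration with slowly converging parameters

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Federgruen and Schweitzer showed that undiscounted value-iteration tolerates parameter errors which vanish geometrically. We determine how slowly the errors may vanish if the differences of successive iterates are to converge to the maximal gain rate. The models are finite and have positive diagonal transition probabilities. The errors are of order $n^{-\alpha}$, and their $l$-th differences are of order $n^{-\alpha-l}$ for $l\le s$.

Every model belongs to one of three types. The first type tolerates every $\alpha>0$, and the third requires $\alpha>1$. For the second type, which has a constant gain rate and several optimal classes, the critical value of $\alpha$ is $1/2$, $1/3$ and $1/4$ for $s=0,1,2$. With three or more such classes it then stays at $1/4$, however smooth the errors are. Upper and lower bounds on the exponent of the convergence rate agree for each individual model, except when the gain rate is constant, there are exactly two classes, and $s\ge3$.

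KEY WORDS & PHRASES: *Markov Decision Problems; non-stationary value-iteration; multichain models; lower bounds; convergence rates.*

## 1. INTRODUCTION AND SUMMARY

This paper asks how accurately the data of an undiscounted Markov Decision Problem (MDP) must be approximated while value-iteration is running. The state space is $\Omega=\{1,\ldots,N\}$. An action $k$ from the finite set $K(i)$ has reward $q_i^k$ and transition probabilities $P_{ij}^k$. At iteration $n$ only approximate rewards $q_i^k(n)$ and probability distributions $(P_{ij}^k(n))_{j\in\Omega}$ are available, and one computes

$$x(n+1)=Q(n)x(n),\qquad Q(n)x_i=\max_{k\in K(i)}\Big[q_i^k(n)+\sum_jP_{ij}^k(n)x_j\Big],\tag{1.1}$$

with $x(1)$ arbitrary. Throughout we assume

$$P_{ii}^k>0\quad\text{for all } i\in\Omega,\ k\in K(i).\tag{A}$$

The data-transformation of SCHWEITZER [13] enforces (A) without changing the gain rate of any policy.

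Let $g^*$ be the maximal gain rate vector. FEDERGRUEN and SCHWEITZER [5, theorem 2] proved that, under (A), $x(n)-ng^*$ converges geometrically whenever the parameters do. Convergence of $x(n)-ng^*$ cannot survive non-summable errors, as one sees by adding $1/n$ to all rewards. The estimate of $g^*$ proposed in [5] may nevertheless remain valid, and we study its error

$$e(n)=\|x(n+1)-x(n)-g^*\|.$$

The following example shows the main obstruction.

EXAMPLE 1. Take three absorbing states, each with one action and reward $0$. Use the approximations

$$q_3(n)=-n^{-1/4},\qquad P_{21}(n)=\tfrac14n^{-1/4}\sin^2(\log n),\qquad P_{23}(n)=\tfrac14n^{-3/4}.$$

Adjust $P_{22}(n)$ accordingly and keep the other data exact. Although all errors are analytic and slowly oscillating or monotone, $e(n)$ does not tend to $0$ (section 3). The reward errors separate the values of states 1 and 3 by an amount of order $n^{3/4}$. Each time $P_{21}$ comes near zero, the value of state 2 crosses a fixed fraction of this gap in $O(n^{3/4})$ iterations.

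To state the results, let $\Delta w(n)=w(n+1)-w(n)$, $\alpha>0$ and $s\in\{0,1,\ldots,\infty\}$. An approximation is *of class* $(\alpha,s)$ if each of the errors $w(n)=q_i^k(n)-q_i^k$ and $w(n)=P_{ij}^k(n)-P_{ij}^k$ satisfies

$$\Delta^lw(n)=O(n^{-\alpha-l})\quad\text{for every integer }0\le l\le s.\tag{1.2}$$

Call two states equivalent if each can be reached from the other with probability one under a suitable policy. Let $m$ be the number of equivalence classes among the states that are recurrent under some maximal gain policy. With $\sigma=\min(s,2)$, we distinguish three types of MDP.

| type | definition | critical exponent $\alpha^*$ | rate exponent $\gamma$ |
|---|---|---|---|
| I | $g^*$ constant, $m=1$ | $0$ | $\alpha$ |
| II | $g^*$ constant, $m\ge2$ | $\dfrac1{\sigma+2}$ | $\dfrac{(\sigma+2)\alpha-1}{\sigma+1}$ |
| III | $g^*$ not constant | $1$ | $\alpha-1$ |

Statements about rates refer to the range

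$$0<\alpha<1\ \text{ (types I and II)},\qquad 0<\alpha<2\ \text{ (type III)}.\tag{1.3}$$

If $\alpha>\alpha^*$, every approximation of class $(\alpha,s)$ has $e(n)=O(n^{-\gamma+\varepsilon})$ for all $\varepsilon>0$. Conversely, for *each individual* MDP the exponent $\gamma$ cannot be increased, and convergence fails for some approximation when $\alpha\le\alpha^*$.

The converse has one exception: type II with $m=2$ and $s\ge3$. There the critical exponent lies between $1/(s+2)$ and $1/4$. We show that both extremes occur, but do not classify these models further.

Slowly converging parameters were treated by ACOSTA-ABREU and HERNÁNDEZ-LERMA [1] and by HERNÁNDEZ-LERMA [7], under ergodicity conditions which place a finite model in type I. The adiabatic theorem of WALTON [14] for slowly varying chains likewise rests on a coefficient of ergodicity. The multichain bounds of LEE and RYU [9] and of ZUREK and CHEN [15] concern exact data.

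The closest result without ergodicity is due to BRAVO, COMINETTI and PAVEZ-SIGNÉ [3, corollary 3.5]. For averaged iterations of a nonexpansive map, under a boundedness hypothesis, they show that evaluation errors $O(n^{-a})$ with $1/2\le a<1$ give residuals $O(n^{1/2-a})$. This does not cover type II. There $x(n)-ng^*$ may have unbounded span, and the evaluation error may be of order $n^{1-2\alpha}$. For $1/4<\alpha<1/2$ and $s\ge2$ we thus obtain convergence even though the evaluation errors may tend to infinity.

After the preliminaries of section 2, the lower bounds are proved in section 3 and the upper bounds in section 4. Section 5 deals with the exceptional case and with the policies generated by (1.1).

## 2. NOTATION AND PRELIMINARIES

We use the maximum norm and write $\mathrm{sp}\,x=x_{\max}-x_{\min}$. Scalars added to vectors are added to each component. Constants in $O(\cdot)$ may depend on the MDP, the approximation and $x(1)$.

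Let $Q$ be the operator in (1.1) with exact data. The operators $Q$ and $Q(n)$ are monotone, commute with the addition of scalars, and are nonexpansive. Fix $d>0$ smaller than every positive $P_{ij}^k$. By (A),

$$\|Qx-Qy-d(x-y)\|\le(1-d)\|x-y\|.\tag{2.1}$$

The same holds for $Q(n)$ when $n$ is large, and after any restriction of the action sets.

We recall from DENARDO and FOX [4] that $g_i^*=\max_k\sum_jP_{ij}^kg_j^*$. Moreover, if $L(i)$ is the set of actions attaining this maximum, there is a vector $v$ with

$$v+g^*=Tv,\qquad\text{where } Tx_i=\max_{k\in L(i)}\Big[q_i^k+\sum_jP_{ij}^kx_j\Big].\tag{2.2}$$

A *subchain* is a recurrent class of a pure stationary policy, together with the actions used on it. Let $R^*$ be the union of the subchains of maximal gain policies.

For a given state $a$, let $u_i$ be the minimal probability, over all policies, of never visiting $a$ when starting in $i$. A pure stationary policy attains this minimum (cf. PUTERMAN [11, section 7.2]), and

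$$u_a=0,\qquad 0\le u_i\le1,\qquad \sum_jP_{ij}^ku_j\ge u_i\quad\text{for all } i,k.\tag{2.3}$$

In particular, $u$ is constant on every subchain. We say that $i$ *leads surely* to $a$ if $u_i=0$. This relation is transitive, and $m$ counts the classes of states in $R^*$ that lead surely to one another. These classes correspond to the decomposition of ROSS and VARADARAJAN [12]. Unichain and communicating models are of type I.

If $g^*$ is constant, replace $x(n)$ by $x(n)-ng^*-v$, replace $q_i^k(n)$ by

$$q_i^k(n)-g_i^*+\sum_jP_{ij}^k(n)v_j-v_i,$$

and transform $q_i^k$ in the same way. This change is reversible and preserves (1.1), (1.2), $e(n)$ and $R^*$. For types I and II we therefore always use the *normal form*

$$g^*=0,\qquad \max_kq_i^k=0\quad(i\in\Omega).\tag{2.4}$$

In normal form, $R^*$ is the union of the subchains on which all rewards vanish. Also $Q(n)0=O(n^{-\alpha})$, so nonexpansiveness gives

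$$\|x(n)\|=O(n^{1-\alpha})\qquad(0<\alpha<1).\tag{2.5}$$

## 3. THE LOWER BOUNDS

We first show that every model of type II can be made to simulate a scalar recursion. Put $S_n=\sum_{l=1}^{n-1}l^{-\alpha}$.

LEMMA 1. *Let the MDP be of type II. Let $p_n,r_n\ge0$ satisfy (1.2) and $p_n+r_n\le1$. Define $Y_1=0$ and either*

(a) $Y_{n+1}=(1-p_n)Y_n+n^{-\alpha}$, *or, provided $m\ge3$,*

(b) $Y_{n+1}=(1-p_n-r_n)Y_n+r_nS_n$.

*Then there are an approximation of class $(\alpha,s)$, a state $b$ and a number $u_b>0$ such that*

$$|x(n)_b+u_bY_n|\le\|x(1)\|\quad\text{for all } n \text{ and all } x(1).\tag{3.1}$$

PROOF. Put $C=\|x(1)\|$.

(a) Choose $a,b\in R^*$ such that $b$ does not lead surely to $a$, and let $u$ be as in (2.3). Let $R_a$ and $R_b$ be subchains with zero rewards that contain $a$ and $b$. Then $u=0$ on $R_a$ and $u=u_b>0$ on $R_b$. Define

$$q_i^k(n)=q_i^k-n^{-\alpha}u_i,\qquad P_{ij}^k(n)=(1-p_n)P_{ij}^k+p_n\delta_{ja}.$$

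We claim that

$$x(n)_i\le C-Y_nu_i\quad(i\in\Omega),\qquad x(n)_i\ge-C-Y_nu_i\quad(i\in R_a\cup R_b).\tag{3.2}$$

Both inequalities hold for $n=1$. If the first holds for $n$, then (2.3) and (2.4) give

$$x(n+1)_i\le-n^{-\alpha}u_i+C-(1-p_n)Y_nu_i=C-Y_{n+1}u_i.$$

For the second, use the action that belongs to the subchain. It has $q_i^k=0$ and $\sum_jP_{ij}^ku_j=u_i$, and its perturbed transitions stay in $R_a\cup R_b$. The same computation therefore applies with the inequality reversed and $-C$ in place of $C$. This proves (3.2), and hence (3.1).

(b) Let $Z$ be a minimal non-empty set that is closed under all actions. By minimality, uniform randomization over the actions gives an irreducible chain on $Z$, so its states lead surely to one another. By (2.4), $Z$ meets $R^*$. Thus $Z\cap R^*$ is one of the $m$ classes.

Choose $a$ and $b$ as in part (a) from two other classes, and fix $c\in Z$. Then $R_a$ and $R_b$ are disjoint from $Z$, and $u=1$ on $Z$. For $i\in Z$, keep the transitions exact and put $q_i^k(n)=q_i^k-n^{-\alpha}$. For $i\notin Z$, keep the rewards exact and put

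$$P_{ij}^k(n)=(1-p_n-r_n)P_{ij}^k+\big(p_n+r_n(1-u_i)\big)\delta_{ja}+r_nu_i\delta_{jc}.$$

On $Z$ we have $|x(n)_i+S_n|\le C$. Since $0\le Y_n\le S_n$, the first inequality of (3.2) holds there. For $i\notin Z$, the induction step becomes

$$x(n+1)_i\le C-(1-p_n-r_n)Y_nu_i-r_nu_iS_n=C-Y_{n+1}u_i.$$

The reverse estimate on $R_a\cup R_b$ follows as before, using $x(n)_c\ge-C-S_n$. □

THEOREM 1. *Fix an MDP satisfying* (A), *and let $\alpha$ satisfy* (1.3).

(a) *Unless the MDP is of type II with $m=2$ and $s\ge3$, there is an approximation of class $(\alpha,s)$ such that, for every $x(1)$,*

$$\limsup_{n\to\infty}\,n^{\max(\gamma,0)}e(n)>0.$$

*In particular, $e(n)$ does not tend to $0$ if $\alpha\le\alpha^*$.*

(b) *If the MDP is of type II and $s$ is finite, there is an approximation of class $(\alpha,s)$ such that, for every $x(1)$,*

$$\limsup_{n\to\infty}\,n^{\gamma_s}e(n)>0,\qquad\text{where }\gamma_s=\frac{(s+2)\alpha-1}{s+1}.$$

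PROOF. We begin with (b). Put $\beta=(\alpha+s)/(s+1)<1$, so that $\gamma_s=\alpha+\beta-1$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Define

$$p_n=\sum_{\nu=2,4,8,\ldots}\nu^{-\beta}\chi\big((n-\nu)\nu^{-\beta}\big),\qquad r_n=0.$$

The terms have disjoint supports, so $\Delta^lp_n=O(n^{-\beta(l+1)})$. This implies (1.2), because $(\alpha+l)/(l+1)$ increases with $l$. Apply lemma 1(a).

For a large power $\nu$ of $2$, we have $p_n=0$ on $[3\nu/4,\nu]$, and hence $Y_\nu\ge\nu^{1-\alpha}/4$. Over the next $\tau=\lceil\nu^\beta\rceil$ iterations, the $p_n$ sum to at least $1/4$. Therefore

$$Y_{\nu+\tau}\le \exp(-1/4)\,Y_\nu+\tau\nu^{-\alpha}=\exp(-1/4)\,Y_\nu+o(\nu^{1-\alpha}).$$

By (3.1), $x(n)_b$ changes by at least a fixed multiple of $\nu^{1-\alpha}$ in $\tau$ iterations. At one of them, $e(n)$ is at least a fixed multiple of $\nu^{1-\alpha-\beta}$. This proves (b), and also (a) for type II with $s\le2$. Three cases of (a) remain.

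*Type II with $m\ge3$ and $s\ge2$.* Put $\beta=(\alpha+2)/3$, so that $\gamma=\alpha+\beta-1$. Apply lemma 1(b) with

$$p_n=\tfrac14n^{-\alpha}\sin^2(\log n),\qquad r_n=\tfrac14n^{-\beta}.\tag{3.3}$$

These sequences satisfy (1.2) with $s=\infty$. Let $\nu=\lfloor \exp(\pi j)\rfloor$ and $\tau=\lfloor\nu^\beta\rfloor$, where the integer $j$ tends to infinity. Uniformly for $|t|\le21\tau$,

$$p_{\nu+t}=\frac{(t/\tau)^2+o(1)}{4\tau},\qquad r_{\nu+t}=\frac{1+o(1)}{4\tau},\qquad S_{\nu+t}=(1+o(1))S_\nu.$$

On $[\nu-\tau,\nu)$ we have $p_n+r_n\le1/\tau$, so for large $j$,

$$Y_\nu\ge\big(\tfrac14+o(1)\big)(1-1/\tau)^\tau S_\nu\ge S_\nu/12.\tag{3.4}$$

On $[\nu+20\tau,\nu+21\tau)$ we have $p_n\ge80/\tau$ and $r_nS_n\le S_\nu/(3\tau)$, so

$$Y_{\nu+21\tau}\le2\exp(-80)S_\nu+S_\nu/240\le S_\nu/200.\tag{3.5}$$

Since $S_\nu\sim\nu^{1-\alpha}/(1-\alpha)$, the conclusion follows from (3.1) as in (b). Example 1 is this construction with $\alpha=1/4$.

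*Type I.* Add $n^{-\alpha}$ to every reward. Then $x(n+1)-x(n)$ exceeds the corresponding difference for exact data by $n^{-\alpha}$. The latter difference converges geometrically to $g^*$, by the result of [5] quoted in section 1.

*Type III.* Choose $a$ with $g_a^*=g^*_{\max}$. A maximal gain policy has a subchain with gain rate $g^*_{\min}$; let $\xi$ be its stationary distribution. Keep the rewards exact and put $P_{ij}^k(n)=(1-n^{-\alpha})P_{ij}^k+n^{-\alpha}\delta_{ja}$. Using the actions of the subchain, we obtain

$$e(n)\ge\xi\big(x(n+1)-x(n)-g^*\big)\ge n^{-\alpha}\big(x(n)_a-\xi x(n)\big).$$

If $e(n)$ does not tend to $0$, there is nothing to prove. Otherwise $x(n)=ng^*+o(n)$, and the right side equals $(\mathrm{sp}\,g^*+o(1))n^{1-\alpha}$. This forces $\alpha>1$ and proves the assertion. □

## 4. THE UPPER BOUNDS

THEOREM 2. *Assume* (A), (1.3) *and $\alpha>\alpha^*$. For every approximation of class $(\alpha,s)$ and every $x(1)$:*

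(a) $e(n)=O(n^{-\gamma+\varepsilon})$ *for each $\varepsilon>0$;*

(b) $e(n)=O(n^{-\gamma})$ *if the MDP is of type II and $s\ge1$.*

For (b) we compare the iteration with its own time shifts. The first lemma turns such comparisons into a bound on single increments. Maximizing an increment against a concave barrier is a device of ISHII and LIONS [8]. Pigeonholing the coordinates at which the norm is attained is familiar from the theory of periodic orbits of nonexpansive maps (cf. NUSSBAUM [10]).

LEMMA 2. *Let $0<\gamma<\beta<1$ and $0<\kappa\le1$ be arbitrary. For a sequence $z(n)$ in $\mathbb R^N$, put*

$$D(n,h)=z(n+h)-z(n),\qquad E(n,h)=h^{1+\kappa}n^{-\gamma-\beta\kappa}.$$

*Suppose that, for large $n$ and uniformly for integers $0\le\ell\le h\le n^\beta$,*

(i) $\|z(n)\|=O(n^{\beta-\gamma})$;

(ii) $\|D(n+\ell,h)\|\le\|D(n,h)\|+O(E(n,h))$;

(iii) $\|D(n+1,h)-dD(n,h)\|\le(1-d)\|D(n,h)\|+O(E(n,h))$.

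*Then $\|D(n,1)\|=O(n^{-\gamma})$.*

PROOF. Put $\psi(n,h)=2hn^{-\gamma}-E(n,h)$, and call $(n,h)$ admissible if $1\le h\le n^\beta$. For admissible pairs, $hn^{-\gamma}\le\psi(n,h)\le2hn^{-\gamma}$. It suffices to show that $\|D\|/\psi$ is bounded on these pairs.

Suppose it is not. Then there is a sequence of admissible pairs $(n,h)$, with $n\to\infty$, along which $A=\|D(n,h)\|/\psi(n,h)$ tends to infinity and

$$\|D(n',h')\|\le A\psi(n',h')\quad\text{for all admissible }(n',h')\text{ with }n'\le n.\tag{4.1}$$

This inequality also holds for $h'=0$. All limits below are taken along this sequence, and $E$ stands for $E(n,h)$.

By (i), $h=o(n^\beta)$. Hence (4.1) applies whenever $n-h\le n'\le n$ and $0\le h'\le2h$. For such pairs,

$$\psi(n',h')-\psi(n,h')=O(h^2n^{-\gamma-1})=o(E),\tag{4.2}$$

because $h^2n^{-\gamma-1}/E\le n^{\beta-1}$.

We claim that there are times $n-h\le n'<n''\le n$ with $n''-n'\ge h/(8N)$, and a functional $\lambda y=\pm y_i$, such that

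$$\min\{\lambda D(n',h),\,\lambda D(n'',h)\}\ge A\psi(n,h)-o(AE).\tag{4.3}$$

If $h\ge4N$, consider the $2N+1$ times $n-j\lfloor h/(4N)\rfloor$, $0\le j\le2N$. By (ii), $\|D(\cdot,h)\|\ge A\psi(n,h)-O(E)$ at each of them. At two of these times the norm is attained by the same one of the $2N$ functionals, which gives (4.3).

If $h<4N$, take $n'=n-1$ and $n''=n$, and choose $\lambda$ with $\lambda D(n,h)=A\psi(n,h)$. By (iii), (4.1) and (4.2),

$$d\,\lambda D(n-1,h)\ge A\psi(n,h)-(1-d)A\big(\psi(n,h)+o(E)\big)-O(E),$$

which again gives (4.3).

Put $t=n''-n'$ and note the identity

$$D(n',h)+D(n'',h)=D(n',h+t)+D(n'',h-t).$$

Apply $\lambda$, use (4.1)–(4.3), and divide by $A$. This yields

$$2\psi(n,h)\le\psi(n,h+t)+\psi(n,h-t)+o(E).$$

Equivalently,

$$(1+t/h)^{1+\kappa}+(1-t/h)^{1+\kappa}-2\le o(1).$$

Since $1/(8N)\le t/h\le1$, this contradicts strict convexity. □

The next lemma is a discrete form of the inequality of GLAESER [6].

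LEMMA 3. *If $p(n)\ge0$, $\Delta p(n)=O(n^{-\alpha-1})$ and $\Delta^2p(n)=O(n^{-\alpha-2})$, then*

$$\Delta\sqrt{p(n)}=O(n^{-1-\alpha/2}).$$

PROOF. Let $n\ge4$ and $w=|\Delta p(n)|>0$. Take $B=Cn^{-\alpha-2}$, with $C$ independent of $n$ and so large that $w\le Bn/4$ and $|\Delta^2p|\le B$ on $[n/2,\infty)$.

Let $p^+$ be the larger of $p(n)$ and $p(n+1)$. Start at its index and move $t=\lceil w/B\rceil\le n/2$ steps in the direction of the smaller value. Non-negativity gives

$$0\le p^+-tw+Bt(t-1)/2\le p^+-w^2/(2B).$$

Hence $|\Delta\sqrt{p(n)}|\le w/\sqrt{p^+}\le\sqrt{2B}$. □

Closeness of the square roots allows transition errors to be absorbed by a variance term. A related use of variances appears in AZAR, MUNOS and KAPPEN [2].

LEMMA 4. *Let $F$ and $F'$ be operators of the form* (1.1), *with data $(q,P)$ and $(q',P')$. Suppose that, entry by entry,*

$$q\le\eta,\qquad q'-q\le\eta',\qquad|\sqrt{P'}-\sqrt P|\le\theta,$$

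*where $\eta\ge0$. Let $\Lambda>0$, $0<\mu\le1/(2\Lambda)$ and $\phi(t)=t-\mu t^2$, applied componentwise. If all components of $y$ and $Fy$ lie in $[0,\Lambda]$, then*

$$F'\phi(y)\le\phi(Fy)+\eta'+2\mu\Lambda\eta+2N\theta^2/\mu.$$

PROOF. Fix a state $i$ and an action, and suppress them in the notation for the data. Put $a=(Fy)_i$ and $w_j=y_j-a$. Then $|w_j|\le\Lambda$, $\sum_jP_jw_j\le-q$ and $0\le\phi'(a)\le1$. Also $|P_j'-P_j|\le2\theta\sqrt{P_j'}+\theta^2$. Expanding $\phi$ about $a$, we find

$$\begin{aligned}
q'+\sum_jP_j'\phi(y_j)-\phi(a)&=q'+\phi'(a)\sum_jP_j'w_j-\mu\sum_jP_j'w_j^2\\
&\le q'-\phi'(a)q+\sum_j\Big(2\theta\sqrt{P_j'}\,|w_j|-\mu P_j'w_j^2+\theta^2\Lambda\Big)\\
&\le\eta'+2\mu\Lambda\eta+N(\theta^2/\mu+\theta^2\Lambda).
\end{aligned}$$

Now use $\Lambda\le1/\mu$ and maximize over the actions. □

LEMMA 5. *For an MDP of type I with converging parameters, $\mathrm{sp}\,x(n)$ is bounded.*

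PROOF. By (2.4),

$$x(n+1)_{\max}\le x(n)_{\max}+o(1),\qquad x(n+1)_{\min}\ge x(n)_{\min}-o(1).\tag{4.4}$$

Choose $c\in(0,1]$ such that every non-zero exact reward is at most $-c$, and let $n$ be large. Start a chain $X_0,\ldots,X_N$ at a state attaining $x(n+N)_{\max}$. Use the data and the maximizing decision rules of iterations $n+N-1,\ldots,n$, in that order, and let $k_t$ be the action at step $t$. Then

$$x(n+N)_{\max}\le x(n)_{\max}+o(1)-\mathbb E\Big[\sum_{t<N}|q_{X_t}^{k_t}|+x(n)_{\max}-x(n)_{X_N}\Big].\tag{4.5}$$

Let $B_t$ be the set of states that can be occupied at step $t$ when the same rules are used with the exact probabilities. Each $j\in B_t$ has $\Pr(X_t=j)\ge d^N$. By (A), the sets $B_t$ increase with $t$, so $B_t=B_{t+1}$ for some $t<N$.

If the expectation in (4.5) is at least $cd^N$, then (4.4) and (4.5) give $\mathrm{sp}\,x(n+N)\le\mathrm{sp}\,x(n)$.

Otherwise, the rule used at step $t$ has zero exact rewards on $B_t$, and $x(n)_j>x(n)_{\max}-1$ on $B_N$. Since $B_t$ is closed under that rule, it contains a state $j\in R^*$. Every state can reach $R^*$, and hence $j$, because $m=1$. By (A), it can do so along a path of exactly $N$ steps. Using the actions of this path gives

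$$x(n+N)_{\min}\ge x(n)_{\min}+d^N\big(\mathrm{sp}\,x(n)-1\big)-O(1).$$

In both cases, $\mathrm{sp}\,x(n+N)\le\mathrm{sp}\,x(n)$ once $\mathrm{sp}\,x(n)$ exceeds a fixed constant. Together with (4.4), this proves the lemma. □

PROOF OF THEOREM 2. We start with (b). Apply lemma 2 to $z=x$, with

$$\beta=\frac{\alpha+\sigma}{\sigma+1},\qquad\kappa=\frac1\sigma.$$

Since $\beta-\gamma=1-\alpha$, condition (i) is (2.5). For $n\le t\le2n$ and $h\le n^\beta$, (1.2) and (2.5) give

$$D(t+1,h)=Q(t+h)x(t+h)-Q(t+h)x(t)+O(hn^{-2\alpha}).\tag{4.6}$$

The exponent $\gamma+\beta\kappa$ equals $2\alpha$ if $\sigma=1$, and $3\alpha/2$ if $\sigma=2$. Thus (2.1) and (4.6) imply (iii) in both cases. If $\sigma=1$, iterating (4.6) at most $h$ times gives a total error $O(h^2n^{-2\alpha})=O(E(n,h))$, which proves (ii).

It remains to prove (ii) for $\sigma=2$ and $h\ge1$. Choose $\Lambda=Cn^{1-\alpha}$ with $\|x(t)\|\le\Lambda/2$ for $t\le3n$, and put

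$$y(t)=x(t)+\Lambda/2,\qquad y'(t)=x(t+h)+\Lambda/2,\qquad\omega=hn^{-\beta},\qquad\mu=\frac{\omega^{3/2}}{2\Lambda}.$$

For $n\le t<n+h$, lemma 4 applies to $F=Q(t)$ and $F'=Q(t+h)$. By (1.2), (2.4) and lemma 3, we may take

$$\eta=O(n^{-\alpha}),\qquad\eta'=O(hn^{-\alpha-1}),\qquad\theta=O(hn^{-1-\alpha/2}).$$

Initially $y'(n)\le\phi(y(n))+\|D(n,h)\|+\mu\Lambda^2$. Monotonicity and induction then give, for $\ell\le h$,

$$y'(n+\ell)\le\phi(y(n+\ell))+\|D(n,h)\|+\mu\Lambda^2+\ell\big(\eta'+2\mu\Lambda\eta+2N\theta^2/\mu\big).$$

Here $h\eta'=O(\Lambda\omega^2)$, $h\eta=O(\Lambda)$ and $h\theta^2=O(\omega^3)$. The terms after $\|D(n,h)\|$ therefore sum to

$$O(\Lambda\omega^{3/2})=O(E(n,h)).$$

Since $\phi(y)\le y$, we obtain $D(n+\ell,h)\le\|D(n,h)\|+O(E(n,h))$ in every component. Interchanging $y$ with $y'$ and $F$ with $F'$ gives the same bound for $-D(n+\ell,h)$. This proves (ii), and hence (b).

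For the remaining cases of (a), it suffices to find a sequence $z(n)$ with $e(n)=\|\Delta z(n)\|$ and

$$z(n+1)=Uz(n)+O(n^{-\gamma}),\tag{4.7}$$

where $U0=0$ and $U$ satisfies (2.1). Indeed, (4.7) gives $\|z(n)\|=O(n^{1-\gamma})$, and it gives the inequalities in (ii) and (iii) with errors $O(hn^{-\gamma})$. For $0<\varepsilon<\gamma$, lemma 2 then applies with $(\gamma-\varepsilon,\,1-\varepsilon,\,\varepsilon)$ in place of $(\gamma,\beta,\kappa)$.

To obtain (4.7), note that in every model

$$\|Q(n)x(n)-Qx(n)\|=O\big(n^{-\alpha}(1+\mathrm{sp}\,x(n))\big).\tag{4.8}$$

For type I, take $z=x$ and $U=Q$, and use lemma 5. For type II with $s=0$, make the same choice and use (2.5).

For type III, $x(n)=O(n)$, so (4.8) is $O(n^{-\gamma})$. Put $z(n)=x(n)-ng^*-v$. By (2.2), $Q(ng^*+v)=(n+1)g^*+v$ for large $n$. Hence $\|z(n+1)\|\le\|z(n)\|+O(n^{-\gamma})$, and so $z(n)=o(n)$. It follows that for large $n$, only actions in $L(i)$ attain the maximum in $Qx(n)_i$. Thus (4.7) holds with $Uz=T(v+z)-v-g^*$. □

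## 5. MODELS WITH TWO CLASSES; MAXIMIZING POLICIES

For type II with $m=2$ and $s\ge3$, theorems 1 and 2 place the critical exponent between $1/(s+2)$ and $1/4$. The next two examples attain these bounds.

EXAMPLE 2. Take two absorbing states, each with one action and reward $0$. Consider any approximation of class $(\alpha,s)$, with $\alpha<1$ and $3\le s<\infty$. Put $p(n)=P_{12}(n)+P_{21}(n)$ and $y(n)=x(n)_1-x(n)_2$. Then

$$y(n+1)=(1-p(n))y(n)+O(n^{-\alpha}),\qquad e(n)\le p(n)|y(n)|+O(n^{-\alpha}).$$

Let $\tau=\lfloor n^{(\alpha+s)/(s+1)}\rfloor$ and $G_\ell=\sum_{j=1}^\ell p(n-j)$. For $s\le\ell\le\tau$ and $1\le h\le\ell/s$, the $s$-th backward difference of $p$ at $n$ with step $h$ is $O(h^sn^{-\alpha-s})=O(1/\ell)$. Hence

$$p(n)\le2^s\sum_{j=1}^sp(n-jh)+O(1/\ell).$$

Averaging over $h$ gives $p(n)=O((1+G_\ell)/\ell)$, a bound which is trivial for $1\le\ell<s$. Thus $p(n)\exp(-G_\ell)=O(1/\ell)$ for $1\le\ell\le\tau$. Solving the recursion over the last $\tau$ steps yields

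$$p(n)|y(n)|\le p(n)\Big[\exp(-G_\tau)\,O(n^{1-\alpha})+O(n^{-\alpha})\sum_{\ell=0}^{\tau-1}\exp(-G_\ell)\Big]=O\big(n^{1-\alpha}/\tau+n^{-\alpha}\log n\big).$$

So $e(n)=O(n^{-\gamma_s})$, and the critical exponent is $1/(s+2)$. For $s=\infty$, every $\alpha>0$ suffices.

EXAMPLE 3. Modify example 1 by giving the existing action in state 2 the reward $-1$. Add a second action, known exactly, with reward $0$ and $P_{22}=P_{23}=1/2$. Now $R^*=\{1,3\}$ and $m=2$.

Start from $x(1)=0$ and put $w_n=-x(n)_2$. With $p_n$ and $r_n$ as in (3.3) for $\alpha=1/4$,

$$w_{n+1}=\min\big\{(1-p_n-r_n)w_n+r_nS_n+1,\ \tfrac12(w_n+S_n)\big\}.$$

Let $Y_n$ be as in lemma 1(b). Since $\frac12(Y_n+S_n)\ge Y_{n+1}$, induction gives $w_n\ge Y_n$. Since $r_nS_n\to1/3$, we have $r_nS_n+1\le5r_nS_n$ for large $n$, and hence $w_n\le5Y_n+O(1)$.

By (3.4) and (3.5), $w_n$ falls by a fixed multiple of $\nu^{3/4}$ within $21\nu^{3/4}$ iterations. Thus $e(n)$ does not tend to $0$, and the critical exponent is $1/4$ for every $s\ge2$.

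We finally consider the policies that attain the maxima in (1.1).

COROLLARY 3. *Assume* (A) *and let the approximation be of class $(\alpha,0)$, with $\alpha>0$ for type I, $\alpha>1/2$ for type II, and $\alpha>1$ for type III. Then for all large $n$, every policy attaining the maxima in* (1.1) *has maximal gain.*

PROOF. By decreasing $\alpha$ if necessary, we may assume (1.3). In each case $e(n)\to0$ and $n^{-\alpha}\mathrm{sp}\,x(n)\to0$. Let $f$ be a policy, with exact data $q(f)$ and $P(f)$, that attains the maxima for infinitely many $n$. Along these $n$,

$$q(f)+P(f)x(n)-x(n)\to g^*.$$

Division by $n$ gives $P(f)g^*=g^*$. Multiplication by the Cesàro limit $\Pi(f)$ of the powers of $P(f)$ then gives $\Pi(f)q(f)=\Pi(f)g^*=g^*$. Since there are finitely many policies, the assertion follows. □

Smoothness does not lower the exponent $1/2$ in this corollary.

EXAMPLE 4. Let state 1 be absorbing with reward $0$. State 2 has two actions, both of which stay in state 2, with rewards $0$ and $-1$. In the approximation, $q_1(n)=n^{-1/2}$, and the inferior action moves to state 1 with probability $n^{-1/2}$. The difference $y(n)=x(n)_1-x(n)_2$ satisfies

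$$y(n+1)=y(n)+n^{-1/2}-\max\{0,\ n^{-1/2}y(n)-1\}.$$

If $y(n)\le\sqrt n$ held for all $n$, the recursion would give $y(n)\sim2\sqrt n$, a contradiction. Once $y(n)>\sqrt n$, we have $y(n+1)\ge\sqrt n+n^{-1/2}>\sqrt{n+1}$.

The inferior action is therefore the unique maximizer for all large $n$. Yet the approximation is of class $(1/2,\infty)$, so theorem 2 gives $e(n)=O(n^{-1/3})$. The scheme thus finds the maximal gain rate while permanently selecting a policy that does not attain it.

## REFERENCES

[1] ACOSTA-ABREU, R. & O. HERNÁNDEZ-LERMA, *Iterative adaptive control of denumerable state average-cost Markov systems*, Control and Cybernetics 14 (1985), 313–322.

[2] AZAR, M., R. MUNOS & H. KAPPEN, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Machine Learning 91 (2013), 325–349.

[3] BRAVO, M., R. COMINETTI & M. PAVEZ-SIGNÉ, *Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces*, arXiv:1705.09340 (2017).

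[4] DENARDO, E. & B. FOX, *Multichain Markov renewal programs*, SIAM J. Appl. Math. 16 (1968), 468–487.

[5] FEDERGRUEN, A. & P.J. SCHWEITZER, *Non-stationary Markov decision problems with converging parameters*, Mathematical Centre Report BW 90/78 (1978).

[6] GLAESER, G., *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier 13 (1963), 203–210.

[7] HERNÁNDEZ-LERMA, O., *Approximation and adaptive control of Markov processes: average reward criterion*, Kybernetika 23 (1987), 265–288.

[8] ISHII, H. & P.-L. LIONS, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations 83 (1990), 26–78.

[9] LEE, J. & E. RYU, *Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes*, arXiv:2504.09913 (2025).

[10] NUSSBAUM, R., *Omega limit sets of nonexpansive maps: finiteness and cardinality estimates*, Differential Integral Equations 3 (1990), 523–540.

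[11] PUTERMAN, M., *Markov Decision Processes*, Wiley, New York (1994).

[12] ROSS, K. & R. VARADARAJAN, *Multichain Markov decision processes with a sample path constraint: a decomposition approach*, Math. Oper. Res. 16 (1991), 195–207.

[13] SCHWEITZER, P.J., *Iterative solution of the functional equations of undiscounted Markov renewal programming*, J. Math. Anal. Appl. 34 (1971), 495–501.

[14] WALTON, N., *An adiabatic theorem for policy tracking with TD-learning*, arXiv:2010.12848 (2020).

[15] ZUREK, M. & Y. CHEN, *Faster fixed-point methods for multichain MDPs*, arXiv:2506.20910 (2025).
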